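# A SHARP THRESHOLD FOR THE MEMORY OF A NONMONOTONIC TRUST REGION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu's trust region method for equality constrained optimization accepts a step by comparison with the largest of the last $M+1$ merit values, but updates the radius by the ordinary monotonic ratio. We take fixed contraction and expansion factors $r_1<1\le r_2$, and assume bounded trial points, independent constraint gradients and bounded model matrices. On convex programs with linear constraints, all accumulation points are guaranteed to be Kuhn-Tucker points if and only if $r_1r_2^M<1$. Below this threshold the objective error is $O(1/k)$. At or above it there is a strictly convex polynomial on which the method, with exact Hessians, is attracted from an open set of feasible starting points to a cycle containing nonstationary points. With BFGS or DFP matrices and a finite maximal radius, $M=1$ is the only further safe case for convex programs. For general problems and matrices the exact condition is $M=0$ or $r_2=1$.

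## 1. Introduction

We are concerned with the problem

$$\min f(x),\quad \text{s.t. } c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$ and $m<n$. Zhu [14] globalized a projected Hessian method for (1.1) by a trust region and the nonmonotonic test of Grippo, Lampariello and Lucidi [5]. His algorithm works with two ratios. The nonmonotonic ratio decides whether a step is taken, and the monotonic ratio decides the next radius. Thus an uphill step may be accepted, but it always reduces the radius.

Theorem 3.7 of [14] shows that the lower limit of the Kuhn-Tucker residual is zero. It is read there as a statement about all accumulation points, although the discussion after the proof calls the loss of the full limit the cost of nonmonotonicity. We ask for which parameters this cost is actually paid.

Earlier results on the full limit control the step or change the test. For trust region methods with the maximum as reference value, going back to Deng, Xiao and Zhou [3], the step is usually assumed to be bounded by a multiple of the gradient; see hypothesis (H3) in [1]. Ulbrich [12] noted the difficulty with the plain maximum and used a weighted mean instead; see Toint [11] for another test. The recent theories of max-type descent [6, 9] need the steps to tend to zero, either by assumption or through a sufficient decrease condition. The Cauchy decrease does not give this near a stationary point. For a monotonic method accepting any decrease, the gap between the lower limit and the limit was exhibited by Yuan [13].

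We keep the plain maximum and impose no bound on the step in terms of the gradient. Under Assumptions A1–A3 below, and with fixed radius factors, the conditions for all accumulation points to be guaranteed Kuhn-Tucker points are as follows.

| Problems | Model matrices | Necessary and sufficient condition | Theorems |
|---|---|---|---|
| $f$ convex, $c$ affine | arbitrary | $r_1r_2^M<1$ | 3.5, 5.3 |
| $f$ convex, $c$ affine | BFGS or DFP (finite maximal radius) | $r_1r_2^M<1$ or $M\le1$ | 3.5, 4.2, 5.5 |
| general | arbitrary | $M=0$ or $r_2=1$ | 3.4, 5.4 |

In the first and last rows, necessity already holds for polynomials and exact Hessians. The example for the second row satisfies all global convergence assumptions of [14], so the assertion made there about all accumulation points needs a restriction on the parameters.

Section 2 states the algorithm. Section 3 treats global convergence, and Section 4 treats the rate and the quasi-Newton updates for convex programs. The examples are constructed in Section 5.

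## 2. Algorithm

Let $\|\cdot\|$ be the Euclidean norm, $g=\nabla f$ and $A=\nabla c$. Write $A=YR$, where $[Y,Z]$ is orthogonal and $R$ is upper triangular, and let $\lambda=R^{-1}Y^Tg$. The residual

$$\chi(x)=\|Z^Tg\|+\|c\|=\|g-A\lambda\|+\|c\|$$

vanishes exactly at the Kuhn-Tucker points. A subscript $k$ denotes evaluation at $x_k$, and $k$ counts accepted steps.

Given a symmetric matrix $B_k$ and a radius $\Delta$, let $p^z$ solve

$$\min\ (Z_k^Tg_k)^Tp^z+\tfrac12(p^z)^TB_kp^z,\quad \text{s.t. }\|p^z\|\le\Delta .$$

Put $\alpha=\min\{1,\Delta/(\|c_k\|\,\|R_k^{-1}\|)\}$, with $\alpha=1$ if $c_k=0$. The trial step of [14] is $s=p+d$, where

$$p=Z_kp^z-\alpha Y_kR_k^{-T}c_k,\qquad d=-Y_kR_k^{-T}\,[c(x_k+p)-(1-\alpha)c_k].$$

The merit function is $\phi(x,\rho)=f(x)+\rho\|c(x)\|_1$. For a fixed $\tau>0$, we keep $\rho_k=\rho_{k-1}$ if $\rho_{k-1}\ge\|\lambda_k\|_\infty+\tau$, and otherwise set $\rho_k=\max\{\rho_{k-1},\|\lambda_k\|_\infty\}+\tau$. Define

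$$\phi_k=\phi(x_k,\rho_k),\qquad F_k=\max_{0\le j\le\min\{k,M\}}\phi_{k-j},\qquad \mathrm{Ared}=\phi_k-\phi(x_k+s,\rho_k),$$

$$\mathrm{Pred}=-(Z_k^Tg_k)^Tp^z-\tfrac12(p^z)^TB_kp^z+\alpha(\lambda_k^Tc_k+\rho_k\|c_k\|_1).$$

**Algorithm NTRA.** The parameters are an integer $M\ge0$ and numbers $0<\mu<\eta<1$, $0<r_0\le r_1<1\le r_2$ and $0<\Delta_{\max}\le\infty$.

*Step 0.* Choose $x_0$, $B_0$, $\rho_{-1}>0$ and a finite $\Delta_0^0\in(0,\Delta_{\max}]$. Set $k=0$.

*Step 1.* Stop if $\chi_k=0$. Otherwise compute $\rho_k$ and set $\Delta=\Delta_k^0$.

*Step 2.* Compute $s$. If $F_k-\phi(x_k+s,\rho_k)<\mu\,\mathrm{Pred}$, reject it, replace $\Delta$ by a number in $[r_0\Delta,r_1\Delta]$ and repeat this step.

*Step 3.* Denote the accepted quantities by $\Delta_k,s_k,\mathrm{Ared}_k,\mathrm{Pred}_k$, and set $x_{k+1}=x_k+s_k$. Call the iteration *very successful* if $\mathrm{Ared}_k\ge\eta\,\mathrm{Pred}_k$. Set

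$$\Delta_{k+1}^0=\begin{cases}\min\{r_2\Delta_k,\Delta_{\max}\},&\text{if the iteration is very successful},\\ r_1\Delta_k,&\text{otherwise}.\end{cases}\tag{2.1}$$

*Step 4.* Choose $B_{k+1}$, increase $k$ by one and go to Step 1.

In [14] the new radius may be chosen from an interval and the memory may be shortened. Rule (2.1) and the full memory are admissible choices there. We leave $B_k$ free unless an update is specified.

## 3. Global Convergence

We suppose that the algorithm does not stop, and make the following assumptions.

**Assumption A1.** The iterates and all points $x_k+p$ and $x_k+s$ lie in a convex compact set $\Omega$, near which $f$ and $c$ are twice continuously differentiable.

**Assumption A2.** $A(x)$ has full column rank on $\Omega$.

**Assumption A3.** $\|B_k\|\le b$ for all $k$.

The multipliers are bounded, and each change of $\rho_k$ increases it by at least $\tau$. Hence $\rho_k$ is eventually equal to a constant $\rho$, and we write $\phi(x)=\phi(x,\rho)$. The first lemma collects standard estimates, as in [14, Section 3].

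**Lemma 3.1.** *There are $L,\kappa>0$ such that $\phi$ and $\chi$ are $L$-Lipschitz on $\Omega$, and every trial step satisfies*

$$\|s\|\le L\Delta,\qquad|\mathrm{Ared}-\mathrm{Pred}|\le L\Delta^2,\qquad \mathrm{Pred}\ge\kappa\chi_k\min\{\chi_k,\Delta\}.\tag{3.1}$$

*Consequently, with $\sigma=\min\{1,(1-\eta)\kappa/L\}$, a trial step with $\Delta\le\sigma\chi_k$ is accepted and very successful.*

*Proof.* The Lipschitz properties follow from A1 and A2. We have $\|p\|^2\le2\Delta^2$ and $A_k^Tp=-\alpha c_k$, so $d=O(\|p\|^2)$. Since $p$ is bounded, $s=O(\Delta)$. Taylor expansion gives

$$c(x_k+s)=(1-\alpha)c_k+O(\Delta^2),\qquad f(x_k+s)=f_k+(Z_k^Tg_k)^Tp^z-\alpha\lambda_k^Tc_k+O(\Delta^2),$$

which yields the second estimate. The Cauchy decrease and the choice of $\rho_k$ give

$$\mathrm{Pred}\ge\tfrac12\|Z_k^Tg_k\|\min\{\Delta,\|Z_k^Tg_k\|/b\}+\tau\min\{\|c_k\|,\Delta/\|R_k^{-1}\|\}.$$

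One of $\|Z_k^Tg_k\|$ and $\|c_k\|$ is at least $\chi_k/2$, and $\chi_k$ and $\|R_k^{-1}\|$ are bounded. This proves the third estimate.

If $\Delta\le\sigma\chi_k$, then $L\Delta^2\le(1-\eta)\mathrm{Pred}$, so $\mathrm{Ared}\ge\eta\,\mathrm{Pred}$. The step is accepted because $F_k\ge\phi_k$. ∎

Thus Step 2 terminates, and $\Delta_{k+1}\le r_2\Delta_k$ for all $k$. Moreover,

$$\Delta_k>r_0\sigma\chi_k\ \text{ if iteration $k$ has a rejection},\qquad \Delta_k\ge r_1\Delta_{k-1}\ \text{ if it has none}.\tag{3.2}$$

From now on we consider only $k\ge k_0$, where $k_0\ge M$ is such that $\rho_k=\rho$ for $k\ge k_0-M$. Then

$$\phi_{k+1}\le F_k-\mu\,\mathrm{Pred}_k,\tag{3.3}$$

so $F_k$ is nonincreasing, with limit $F_*=\limsup\phi_k$.

**Lemma 3.2.** *If $\Delta_k\to0$ or $\mathrm{Pred}_k\to0$ along an infinite index set $K$, then $\chi_k\to0$ along $K$.*

*Proof.* Otherwise we may assume $\chi_k\ge2\varepsilon>0$ on $K$. By (3.1), $\Delta_k\to0$ along $K$ in either case.

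By (3.2), large $k\in K$ have no rejection, so $\Delta_{k-1}\to0$, $x_k-x_{k-1}\to0$ and $\liminf\chi_{k-1}\ge2\varepsilon$ along $K$. Repeating the argument gives $x_k-x_{k-j}\to0$ for $j\le M$. Therefore

$$\phi_k\to F_*\quad\text{along }K.\tag{3.4}$$

Let $Q=r_2^{M+1}$, and fix $\delta>0$ with $Q\delta\le\sigma\varepsilon$ and $L^2(M+2)Q\delta\le\varepsilon$. Take $k\in K$ with $\Delta_k\le\delta$. Let $j$ be the first index with $\Delta_k+\dots+\Delta_j\ge\delta$, or $j=\infty$ if there is none.

We have $\Delta_i<\delta$ for $k\le i<j$. Hence $\Delta_i^0\le Q\delta$ for $k<i\le j+M$, and the radii $\Delta_i$ with $k\le i\le j+M$ have sum at most $(M+2)Q\delta$. It follows that $\chi_i\ge\varepsilon$ for these $i$. By Lemma 3.1, all these iterations are very successful, and those after $k$ have no rejection. Their radii do not decrease, so $j<\infty$.

For the same indices, (3.1) gives $\phi_i-\phi_{i+1}\ge\eta\kappa\varepsilon\Delta_i$. Thus

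$$F_*\le F_{j+M+1}=\phi_{j+1}\le\phi_k-\eta\kappa\varepsilon\delta,$$

which contradicts (3.4). ∎

**Corollary 3.3.** *If $\phi_{k+1}\to F_*$ along $K$, then $\mathrm{Pred}_k\to0$ and $\chi_k\to0$ along $K$.*

*Proof.* Combine (3.3) with Lemma 3.2. ∎

Call $k$ a *return index* if $\phi_{k+1}\ge F_*$. Since $F_{k+M+1}\ge F_*$, any $M+1$ consecutive indices contain a return index. Corollary 3.3 applies to the set of return indices.

**Theorem 3.4.** *Under A1–A3,*

$$\lim_{k\to\infty}\ \min_{0\le j\le M}\chi_{k+j}=0.\tag{3.5}$$

*If $M=0$ or $r_2=1$, then $\chi_k\to0$.*

*Proof.* The preceding observation gives (3.5), and with it the case $M=0$. Let $r_2=1$. If infinitely many iterations are not very successful, then $\Delta_k\to0$ and Lemma 3.2 applies. Otherwise $\phi_k$ is eventually decreasing, so $\phi_k\to F_*$ and Corollary 3.3 applies. ∎

**Theorem 3.5.** *Assume A1–A3 and*

$$r_1r_2^M<1.\tag{3.6}$$

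*Then $\{x_k\}$ has a Kuhn-Tucker accumulation point $x_*$ with $f(x_*)=F_*$. If $f$ takes the same value at all Kuhn-Tucker points in $\Omega$, in particular if $f$ is convex and $c$ is affine, then $\chi_k\to0$.*

*Proof.* Suppose first that, from some index on, any $M+1$ consecutive iterations include one that is not very successful. Then $\Delta_{k+M+1}\le r_1r_2^M\Delta_k$. Hence $\Delta_k\to0$, and $\chi_k\to0$ by Lemma 3.2. Any accumulation point of a subsequence with $\phi_k\to F_*$ is as required.

Otherwise there are arbitrarily late runs of $M+1$ very successful iterations. Each contains a return index $k$, at which

$$F_k\ge\phi_k>\phi_{k+1}\ge F_*.$$

Along these indices $\phi_k\to F_*$ and $\chi_k\to0$. This proves the first assertion.

Under the additional hypothesis, $f=F_*$ at every Kuhn-Tucker point in $\Omega$. By compactness, $\chi_k\to0$ along a subsequence then implies $\phi_k\to F_*$ along it. We finish with the backward induction of [5]. Choose $l(k)\in\{k+1,\dots,k+M+1\}$ with $\phi_{l(k)}=F_{k+M+1}$. Corollary 3.3 gives $\chi_{l(k)-1}\to0$, and so $\phi_{l(k)-1}\to F_*$. Continuing, $\chi_{l(k)-j}\to0$ for $1\le j\le M+1$. Since $k$ is one of these indices, $\chi_k\to0$. ∎

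## 4. Convergence Rate and Quasi-Newton Updates for Convex Programs

In this section $f$ is convex and $c$ is affine, so $Y$, $Z$ and $R$ are constant. By (3.5) there is a Kuhn-Tucker accumulation point $x_*$. It solves (1.1), and $\rho\ge\|\lambda(x_*)\|_\infty+\tau$. Put $f_*=f(x_*)$. Convexity gives

$$\lambda(x_*)^Tc(x)\le f(x)-f_*\le(Z^Tg(x))^TZ^T(x-x_*)+\lambda(x)^Tc(x).$$

Hence, for some $D>0$,

$$\tau\|c(x)\|_1\le\phi(x)-f_*\le D\chi(x),\qquad x\in\Omega.\tag{4.1}$$

The next theorem shows that under (3.6) the whole sequence attains the order known for monotonic methods [4]. Counting iterations through the growth of the radius goes back to Powell [7].

**Theorem 4.1.** *Let $f$ be convex and $c$ affine. Under A1–A3 and (3.6),*

$$|f_k-f_*|+\|c_k\|=O(1/k).$$

*Proof.* Put $e_k=\phi_k-f_*$ and $E_k=F_k-f_*$. Both are positive, because $x_k$ is not a solution. By (4.1) it suffices to prove $E_k=O(1/k)$.

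We first show that, for some $\gamma>0$,

$$\Delta_k\ge\gamma E_k,\qquad k\ge k_0.\tag{4.2}$$

A rejected radius $\Delta$ satisfies $\Delta>\sigma\chi_k\ge\sigma e_k/D$, and also

$$E_k-e_k<\mu\,\mathrm{Pred}-\mathrm{Ared}\le L\Delta^2.$$

One of $e_k$ and $E_k-e_k$ is at least $E_k/2$, and $E_k$ is bounded. So there is $\gamma_0>0$ such that $\Delta_k\ge\gamma_0E_k$ whenever iteration $k$ has a rejection.

Choose $\gamma$ so small that (4.2) holds for $k\le k_0+M+1$ and that $\gamma'=\gamma r_1^{-M-1}$ satisfies

$$\gamma'\le\gamma_0,\qquad L^2M\gamma'\le\tfrac12,\qquad\gamma'\le\sigma/(2D).$$

Suppose that $k$ is the first index violating (4.2). Since $E_k$ is nonincreasing, backward induction with (3.2) shows that iterations $k,\dots,k-M$ have no rejection and that $\Delta_{k-j}<\gamma'E_k$ for $0\le j\le M+1$. Therefore

$$e_{k-1}\ge E_{k-1}-L^2M\gamma'E_k\ge E_k/2.$$

This gives $\Delta_{k-1}<\sigma e_{k-1}/D\le\sigma\chi_{k-1}$, so iteration $k-1$ is very successful. But then $\Delta_k\ge\Delta_{k-1}\ge\gamma E_k$, a contradiction. Thus (4.2) holds.

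Divide the iterations from $k_0$ on into blocks of length $M+1$. Call a block good if all its iterations are very successful. For a good block starting at $k$ we have $E_{k+M+1}=e_{k+1}$. By (3.1), (4.1) and (4.2), also $e_k-e_{k+1}\ge\gamma_1e_k^2$ for a constant $\gamma_1>0$. Consequently

$$1/E_{k+M+1}\ge1/e_k+\gamma_1\ge1/E_k+\gamma_1.$$

Let $\nu$ of the first $N$ blocks be good, and put $q=r_1r_2^M$ and $k=k_0+N(M+1)$. A good block multiplies the radius by at most $r_2^{M+1}$, and any other block by at most $q$. Thus

$$1/E_k\ge\gamma_1\nu,\qquad\gamma E_k\le\Delta_k\le\Delta_{k_0}\,q^N(r_2/r_1)^\nu.$$

Let $\theta=\log(1/q)/(2\log(r_2/r_1))>0$. If $\nu\ge\theta N$, then $E_k\le1/(\gamma_1\theta N)$. Otherwise $E_k\le\Delta_{k_0}q^{N/2}/\gamma$. Since $E_k$ is nonincreasing, the result follows. ∎

We now let $B_0$ be positive definite and update $B_k$ by the BFGS or DFP formula, using $p_k^z$ and $y_k=Z^T(g_{k+1}-g_k)$. The update is skipped if $y_k^Tp_k^z\le0$. The proof below uses the determinant in the manner of Powell [8] and Byrd and Nocedal [2].

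**Theorem 4.2.** *Let $f$ be convex, $c$ affine and $M=1$. With these updates and under A1–A3, $\chi_k\to0$ for all $r_1$ and $r_2$.*

*Proof.* If $F_*=f_*$, then $\phi_k\to F_*$ by (4.1), and Corollary 3.3 applies. Suppose $\delta=F_*-f_*>0$. Then $\chi_k\not\to0$, so $\Delta_k\not\to0$ by Lemma 3.2.

Since $c_{k+1}=(1-\alpha_k)c_k$, we have $\|c_k\|-\|c_{k+1}\|=\min\{\|c_k\|,\Delta_k/\|R^{-1}\|\}$. If $c_k$ never vanished, $\sum\Delta_k$ would be finite. Hence, for large $k$, $c_k=0$, $\phi_k=f_k$ and $s_k=Zp_k^z$.

Along the return indices, $f_k\to f_*$ and $f_{k+1}\to F_*$. Two large consecutive indices therefore cannot both be return indices. As $M=1$, the return indices are eventually exactly every second index.

The subproblem gives $(B_k+\omega I)p_k^z=-Z^Tg_k$ with $\omega\ge0$, whence

$$0<(p_k^z)^TB_kp_k^z\le-g_k^Ts_k\le2\,\mathrm{Pred}_k.$$

Put $\pi_k=y_k^Tp_k^z/(p_k^z)^TB_kp_k^z$. Along the return indices, $\mathrm{Pred}_k\to0$ and

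$$y_k^Tp_k^z\ge g_{k+1}^Ts_k\ge f_{k+1}-f_k\to\delta,$$

so $\pi_k\to\infty$. Along the other indices, $-g_k^Ts_k\ge f_k-f_{k+1}\to\delta$ and $g_{k+1}^Ts_k\to0$, so $\liminf\pi_k\ge1$.

In particular, the update is eventually always made. BFGS multiplies the determinant by $\pi_k$, and the DFP matrix exceeds the BFGS matrix by a positive semidefinite matrix. Thus $\det B_k\to\infty$, contrary to A3. ∎

## 5. Sharpness of the Conditions

We describe unconstrained examples. To obtain instances of (1.1), add a variable, add its square to the objective, constrain it to be zero and start at a feasible point. Then $\lambda_k=0$, $d=0$ and $\phi_k=f_k$, and the iteration is unchanged. Assumptions A1–A3 hold in every example.

Suppose a run has no rejections and consists of cycles, each made of $\ell$ very successful iterations followed by one other iteration, where $r_1r_2^\ell\ge1$. A cycle sends the radius $\Delta$ to $r_1\min\{r_2^\ell\Delta,\Delta_{\max}\}$. Hence all radii are at least

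$$\underline\Delta=\min\{\Delta_0^0,\ r_1\Delta_{\max}\}.\tag{5.1}$$

Rescaling the variables rescales steps and radii alike and leaves the ratios unchanged. So we may give $\underline\Delta$ any convenient value.

The polynomial examples have the form

$$f(u,v)=h(u)+w(u)v^2+\beta v^4,\qquad w>0,\quad\beta\in\{0,1\}.\tag{5.2}$$

They use the fact that Newton steps need not be short near a degenerate stationary point. For nonisolated minimizers, the effect of such long steps on trust region methods was observed by Rebjock and Boumal [10]. Define

$$\mathcal N(u)=u-\frac{h'}{h''},\qquad\mathcal T(u)=u+\frac{ww'}{ww''-2w'^2}.$$

Call $a$ *regular* if $h''(a)>0$. Call it *flat* if $h'(a)=\dots=h^{(5)}(a)=0$ and $ww''-2w'^2>0$ at $a$.

**Lemma 5.1.** *Let $u=a+\xi$ and $(\xi,v)\to0$ with $v\neq0$. If $a$ is flat, assume also $\xi^4/v^2\to0$. At a regular or flat $a$, the Hessian at $(u,v)$ is eventually positive definite, and the Newton iterate $(u^+,v^+)$ satisfies*

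$$u^+=\mathcal N(u)+O(v^2)\ \ \text{(regular)},\qquad u^+=\mathcal T(u)+O(\beta v^2+\xi^4/v^2)\ \ \text{(flat)},$$

$$v^+=v\,[-w's_u/w+O(v^2)],\qquad\text{where }s_u=u^+-u.$$

*In the flat case, $\mathrm{Pred}=(w+\frac12w's_u+o(1))v^2$.*

*Proof.* The second Newton equation gives $v^+=v(-w's_u+4\beta v^2)/(w+6\beta v^2)$. Substitution in the first gives

$$s_u=\frac{-h'+w'v^2+O(\beta v^4)}{h''+(w''-2w'^2/w)v^2+O(\beta v^4)}.$$

The denominator is the Schur complement of $f_{vv}>0$, and it is eventually positive in both cases. In the flat case, divide by $v^2$ and use $h'=O(\xi^5)$ and $h''=O(\xi^4)$. Finally,

$$\mathrm{Pred}=-\tfrac12g^Ts=-\tfrac12h's_u+(w+\tfrac12w's_u)v^2+O(v^4).\qquad∎$$

**Lemma 5.2.** *Let $M\ge1$, $\nu>0$, $0<\eta<1$ and $a_i=1-i/M$. There is a polynomial $h$ with $h(0)=h'(0)=0$ and $h''=u^4\psi(u)$, where $\psi\ge80$ on $\mathbb R$, such that for $0\le i<M$*

$$\mathcal N(a_i)=a_{i+1},\qquad\mathcal N'(a_i)=\nu,\qquad h(a_i)-h(a_{i+1})>\eta\,\frac{h'(a_i)}{2M}.\tag{5.3}$$

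*Proof.* Multiplying $h$ by a positive constant preserves (5.3), so it suffices to obtain $\psi>0$ on $\mathbb R$. We impose the $3M$ linear conditions

$$h''(a_i)=Ma_i,\qquad h'''(a_i)=\nu M^2a_i,\qquad\int_{a_{i+1}}^{a_i}h''=\frac1M,\tag{5.4}$$

and the inequality $\int_0^1|h''-1|<(1-\eta)/(2M)$. These give $h'(a_i)=a_i$ and $|h'(u)-u|<(1-\eta)/(2M)$ on $[0,1]$. Since $\mathcal N'=h'h'''/h''^2$ and $a_i\ge1/M$, they imply (5.3).

Some positive $\psi_0\in C^1[0,1]$ meets these requirements. Indeed, start from $h''=1$ and alter it on short intervals, keeping it uniformly bounded and positive for $u>0$, so that it equals $u^4$ near $0$ and has the prescribed value and derivative at each $a_i>0$. Then restore the integrals by small bumps between the nodes.

Write (5.4) as $\Lambda\psi=\Lambda\psi_0$. The continuous linear map $\Lambda:C^1[0,1]\to\mathbb R^{3M}$ is onto. By density, there are polynomials $P_j$ whose images are the unit vectors. Put $P_0=1+\sum P_j^2$, and fix $\varepsilon>0$ with $\psi_0>\varepsilon P_0$ on $[0,1]$. Approximate $\sqrt{\psi_0-\varepsilon P_0}$ in $C^1[0,1]$ by a polynomial $P$, and set

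$$\psi=P^2+\varepsilon P_0+\sum t_jP_j,\qquad t=\Lambda(\psi_0-P^2-\varepsilon P_0).$$

Then (5.4) holds. For a close enough approximation the integral inequality persists and $\|t\|<\varepsilon$. The latter gives $|\sum t_jP_j|<\varepsilon P_0$, so $\psi>0$ on $\mathbb R$. ∎

**Theorem 5.3.** *Let $r_1r_2^M\ge1$, the other parameters and $\Delta_0^0$ being arbitrary. There are a strictly convex polynomial on $\mathbb R^2$ and a nonempty open set of starting points for which Algorithm NTRA with $B_k=\nabla^2f(x_k)$ behaves as follows. Every trial step is the full Newton step and is accepted. The iterates tend to a cycle of length $M+1$, consisting of the minimizer and $M$ nonstationary points.*

*Proof.* Necessarily $M\ge1$. Scale so that $\underline\Delta=2$. In (5.2) take $\beta=1$ and $w=u^2+u+2$. Then $w'(0)/w(0)=\frac12$, $0<w'/w<1$ on $[0,1]$, and

$$\mathcal T(u)=1+\tfrac{13}2u+O(u^2).$$

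Define $\theta\in(0,\frac12)$ and $\nu>0$ by

$$\theta=\frac12\prod_{i=0}^{M-1}\frac{w'(a_i)}{Mw(a_i)},\qquad\frac{13}2\nu^M=\theta,$$

and take $h$ from Lemma 5.2. We have $f_{vv}>0$ and

$$\det\nabla^2f=2wh''+4v^2(1-3u-3u^2+3h'')+24v^4.$$

The bracket is positive. For $|u|\le\frac14$ it is at least $\frac1{16}$, and for $|u|\ge\frac14$ we have $3|u|+3u^2\le240u^4\le3h''$. Thus the Hessian is positive definite except at the origin, and $f$ is strictly convex with minimizer $0$.

Consider the open set

$$U_\delta=\{(1+\xi,v):\ 0<\xi<\delta,\ \ \xi^{5/4}<|v|<\xi^{3/4}\}.$$

All $o(1)$ terms below are uniform on $U_\delta$ as $\delta\to0$. On this set $v^2<\xi^{3/2}$ and $\xi^4/v^2<\xi^{3/2}$.

The points $a_0,\dots,a_{M-1}$ are regular and $a_M=0$ is flat. By Lemma 5.1 and (5.3), for $i\le M$ the $i$-th Newton iterate has first coordinate $a_i+(\nu^i+o(1))\xi$. Each of these $M$ steps multiplies $v$ by $w'(a_i)/(Mw(a_i))+o(1)$, where $a_i$ is the node it leaves. The step from the flat node then leads to $(1+\hat\xi,\hat v)$, where

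$$\hat\xi=(\theta+o(1))\xi,\qquad\hat v=-(\theta+o(1))v.$$

The ratio $|v|/\xi^{5/4}$ is multiplied by $\theta^{-1/4}+o(1)>1$, and $|v|/\xi^{3/4}$ by $\theta^{1/4}+o(1)<1$. So, for small $\delta$, the cycle maps $U_\delta$ into itself and $\xi$ decreases geometrically. The Newton iterates therefore tend to the cycle $(a_i,0)$, $0\le i\le M$.

It remains to check that the algorithm takes these steps. For the step from $a_i$ with $i<M$, Ared tends to $h(a_i)-h(a_{i+1})$ and Pred tends to $h'(a_i)/(2M)$. By (5.3) the step is very successful.

The last step goes uphill, but the first point of the cycle is still in the memory. Hence

$$F_k-f(1+\hat\xi,\hat v)\ge h'(1)(1-\theta+o(1))\xi,\qquad\mathrm{Pred}=O(v^2)=O(\xi^{3/2}),$$

and this step is accepted too. All steps are shorter than $2$. By induction and (5.1) with $\ell=M$, the trust region constraint is never active. ∎

For $M=1$ and $\eta\le0.8$ one can take the polynomial of degree ten

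$$f=h(u)+(u^2+u+2)v^2+v^4,\qquad h''=u^4\,[208+820(1-u)+87612(1-u)^4],$$

with $h(0)=h'(0)=0$. The bracket exceeds $80$, $h'(1)=h''(1)=208$, $h'''(1)=12$ and $h(1)>84$. Thus (5.3) holds with $\nu=3/52$, which corresponds to $\theta=3/8$.

Without convexity, the radius can recover at stationary points on the level $F_*$, and condition (3.6) no longer suffices.

**Theorem 5.4.** *Let $M\ge1$ and $r_2>1$, the other parameters and $\Delta_0^0$ being arbitrary. There are a coercive polynomial on $\mathbb R^2$ and a nonempty open set of starting points for which Algorithm NTRA with exact Hessians has a nonstationary accumulation point.*

*Proof.* Choose $\ell\ge2$ with $r_1r_2^\ell\ge1$, and scale so that $\underline\Delta=\ell+1$. Choose $\omega\in(0,1)$ with $(1-\omega^2)/(1+\omega/2)>\eta$. We construct a cycle through the nodes $u=0,1,\dots,\ell$, with displacements $d_i=1$ for $i<\ell$ and $d_\ell=-\ell$.

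Take $\beta=0$ in (5.2), and prescribe the following data.

- Let $h(i)=1$ for $i<\ell$ and $h(\ell)=0$. At every node let $w(i)=1$ and $w'(i)=\omega/d_i$.
- At the node $\ell-1$ let $h'=-1$ and $h''=1$. This node is regular, and $\mathcal N(\ell-1)=\ell$.
- At the other nodes let $h'=\dots=h^{(5)}=0$ and $w''=2w'^2+\omega/d_i^2$. These nodes are flat, and $\mathcal T(i)=i+d_i$. Choose $w'''(i)$ so that $\mathcal T'(i)=0$; this is possible because $\mathcal T'(i)$ is affine in $w'''(i)$ with nonzero slope.

Hermite interpolation gives polynomials with these data. Adding to both a large multiple of $\prod_i(u-i)^{2N}$, with $N$ large, preserves the data and makes $w$ positive and $f$ coercive.

Start in the open set $\{0<|v|<\delta,\ |u|<v^2\}$, and write the Newton iterates as $(i+\xi_i,v_i)$. By Lemma 5.1, each step multiplies $v$ by $-\omega+o(1)$. Moreover, $\xi_i=O(v^4)$ for $1\le i\le\ell-1$, $\xi_\ell=O(v^2)$, and the next iterate has $u=O(v^4)$. For small $\delta$ the starting set is therefore invariant under the cycle, and $v\to0$.

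For $i\le\ell-1$ the function value is $1+(1+o(1))v_i^2$. Hence the steps from the nodes $i\le\ell-2$ have ratio $(1-\omega^2)/(1+\omega/2)+o(1)>\eta$. The step from $\ell-1$ has ratio $2+o(1)$.

The last step goes uphill. Since $M\ge1$, the iterate near $\ell-1$ is still in the memory, and

$$\frac{F_k-f(x_k+s)}{\mathrm{Pred}}\ge\frac{1-\omega^4}{\omega^2(1+\omega/2)}+o(1)>\mu.$$

So this step is accepted. By (5.1), all Newton steps lie inside the trust region. The accumulation point $(\ell-1,0)$ has gradient $(-1,0)$. ∎

We finally turn to the updates used in [14].

**Theorem 5.5.** *Let $M\ge2$, $r_1r_2^M\ge1$ and $\Delta_{\max}<\infty$. There are a strictly convex $C^\infty$ function on $\mathbb R$ and initial data for which Algorithm NTRA with the BFGS or DFP update has two nonstationary accumulation points. The matrices $B_k$ are positive and bounded.*

*Proof.* Scale so that $\Delta_{\max}=1/r_1$. In one variable, both updates give the slope of the last secant of $g=f'$.

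Fix a strictly increasing $C^\infty$ function $S$ from $[0,1]$ onto itself such that all its derivatives vanish at both ends, $S(1-u)=1-S(u)$, and $S(u)=u$ on $[\frac14,\frac34]$. We prescribe $g$ at a set of knots and join consecutive knots by affine copies of $S$. The integral of $g$ between consecutive knots is then given by the trapezoidal rule.

Let $J$ be large; $o(1)$ terms below are uniform in $j\ge J$ as $J\to\infty$. For $j\ge J$ put $t_j=2^{-j}$, $\varepsilon_j=2^{-j^2}$ and $a_j=1+t_j$. Omitting the index $j$ from $t$ and $\varepsilon$, define

$$z_0=t,\qquad z_1=t-\frac{\varepsilon}{1+S(t)-\varepsilon},\qquad z_i=t-\frac{it}{4M}\ \ (2\le i<M),\qquad z_M=-a_{j+1},$$

$$G_0=\varepsilon,\qquad G_i=G_{i-1}\,\frac{z_i-z_{i+1}}{z_{i-1}-z_{i+1}}\quad(1\le i<M).$$

The line through $(z_{i-1},G_{i-1})$ and $(z_i,G_i)$ vanishes at $z_{i+1}$. Let $l$ be this line for $i=1$. The $j$-th block of knots consists of $t\pm t^3$, with values $l(t\pm t^3)$, and of $z_i$ for $2\le i<M$, with values $G_i$. We add the positive integers as knots, with $g(u)=u$ there, set $g(0)=0$, and make $g$ odd.

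We have $l(t\pm t^3)=\varepsilon(1+O(t^2))$ and $\frac13\le G_i/G_{i-1}<1$. If $M\ge3$, also $G_2\le\varepsilon(1-t/(8M))$. Hence the values within a block increase with the knots. The knots of a block lie in $[3t/4,5t/4]$ and are at least $t^3$ apart, and their values lie in $[3^{-M}\varepsilon,2\varepsilon]$. Since $\varepsilon_{j+1}/\varepsilon_j\to0$, $g$ is strictly increasing.

On $[t_{j+1},t_j]$ the $N$-th derivative of $g$ is $O(\varepsilon_jt_j^{-3N})$, which tends to zero for each $N$. Thus $g$ is $C^\infty$, and its primitive $f$ is even and strictly convex. Also $g=l$ on $[t-t^3/2,t+t^3/2]$, which contains $z_0$ and $z_1$. So $g(z_i)=G_i$ for all $i<M$, and $g(a_j)=1+S(t)$.

Suppose that the algorithm is at $a_j$ with radius $1$, with $B=1+o(1)$ and $g(a_j)/B>1$. This holds initially for $x_0=a_J$ and $B_0=\Delta_0^0=1$. The step is $-1$ and leads to $z_0$. It is very successful, because $\mathrm{Pred}=\frac12+o(1)$ and $\mathrm{Ared}\ge\frac12(1-5t_J/4)$.

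The new slope is $1+S(t)-\varepsilon$, so the next iterate is $z_1$. The following secant steps lead to $z_2,\dots,z_{M-1}$. For $0\le i\le M-2$ the step from $z_i$ is interior, with $\mathrm{Pred}=\frac12G_i(z_i-z_{i+1})$. Its actual reduction is at least

- $G_1(z_0-z_1)$ for $i=0$;
- $\frac12\,l(t-t^3)\,(t-t^3-z_2)$ for $i=1$;
- $\frac12(G_i+G_{i+1})(z_i-z_{i+1})$ for $i\ge2$.

In each case $\mathrm{Ared}\ge(1-o(1))\mathrm{Pred}$. After these $M$ very successful iterations the radius is $\min\{r_2^M,1/r_1\}=1/r_1$.

The secant step from $z_{M-1}$ to $-a_{j+1}$ has length at most $1+2t<1/r_1$. The point $a_j$ is still in the memory, and

$$f(a_j)-f(-a_{j+1})\ge t/2>\varepsilon\ge\mathrm{Pred}.$$

So the step is accepted. It goes uphill, and the radius returns to $1$. The new slope is

$$B=\frac{g(a_{j+1})+G_{M-1}}{a_{j+1}+z_{M-1}}=1+o(1),\qquad\text{with}\quad\frac{g(a_{j+1})}{B}>\frac{1+t/2}{1+\varepsilon}>1.$$

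By symmetry the induction continues from $-a_{j+1}$. The accumulation points are $0$ and $\pm1$, and $g(\pm1)=\pm1$. Every updated $B_k$ is a secant slope of $g$ on $[-2,2]$, and so is positive and bounded. ∎

**Remark.** The threshold (3.6) comes from the use of two ratios. In the example of Theorem 5.3 built for $M=1$, the nonmonotonic ratio exceeds $\eta$ at every step, and a longer memory can only increase it. If that ratio also governed the radius, as is common (see [1]), the radius would never decrease. The same cycle would then occur for all $M\ge1$ and all $r_1,r_2$.

By (3.5), a stopping test $\chi_k\le\varepsilon$ is always met, so the failures above concern the sequence of iterates and not termination. For convex programs they are excluded by choosing $r_1<r_2^{-M}$. We have not determined the threshold for BFGS or DFP when $\Delta_{\max}=\infty$, nor for rules that tie the new radius to the length of the step.
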